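# An Elementary Analysis of Feature Selection for the $k$-means Clustering Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Boutsidis, Mahoney, and Drineas stated that running any $\gamma$-approximate $k$-means algorithm on $\Theta(k\log(k/\epsilon)/\epsilon^2)$ features, sampled by their leverage scores, yields a $(1+(1+\epsilon)\gamma)$-approximate partition. We give a short proof of this approximation factor, for the same algorithm and number of features, that uses no matrix concentration inequality and no pseudo-inverse. We also show that their success probability of $0.5$ is false, even for $\gamma=1$: the correct limiting constant is $1/e$. The probability $0.5$ is recovered by keeping the best of 30 runs, or in a single run by changing one line of the algorithm.

## 1 Introduction

Feature selection speeds up $k$-means clustering by discarding most coordinates of the data before the points are partitioned. Its quality is measured by the cost, on the full data, of the partition computed from the retained coordinates. The first guarantee of this kind was stated by Boutsidis, Mahoney, and Drineas [1, Theorem 1] for sampling by leverage scores.

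Their analysis, like every later one known to us, shows that the sample preserves the length of every vector in a $k$-dimensional subspace. This requires a concentration theorem for sums of random matrices. We observe that it suffices to preserve fewer than $k^2$ fixed vectors, namely the differences between the projected optimal centroids. A scalar Chernoff bound handles these, and a variance computation handles the remaining error terms.

The theorem of [1] cannot be proved exactly as printed, because it has a counterexample (Theorem 2). Our result for their algorithm (Theorem 1) departs from it in one respect only, the success probability of a single run. Corollary 1 gives the asymptotically best value of that probability.

We use the matrix formulation of the problem. The *indicator matrix* $X\in\mathbb R^{n\times k}$ of a partition of $n$ points into $k$ nonempty clusters has $X_{ij}=1/\sqrt{s_j}$ if point $i$ lies in cluster $j$, of size $s_j$, and $X_{ij}=0$ otherwise. The matrix $Q_X=I-XX^T$ is an orthogonal projector, which subtracts from each point the centroid of its cluster. Throughout, $\|\cdot\|$ is the Frobenius norm of a matrix or the Euclidean norm of a vector.

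**Definition 1** [THE K-MEANS OBJECTIVE]
*Let the rows of $A\in\mathbb R^{n\times d}$ be $n$ points with $d$ features. The cost of an indicator matrix $X$ on $A$ is $\|Q_XA\|^2$. We write $X_{opt}$ for a minimizer and $F_{opt}$ for its cost.*

We assume $2\le k\le\min\{n,d\}$, since for $k=1$ there is only one partition.

## 2 The sampling algorithm and its clustering guarantees

Let the columns of $V\in\mathbb R^{d\times k}$ be the top $k$ right singular vectors of $A$, and put $A_k=AVV^T$ and $E=A-A_k$. We write $Y_{(i)}$ and $Y^{(i)}$ for the $i$-th row and column of a matrix $Y$.

> **Input:** $A\in\mathbb R^{n\times d}$, the number of clusters $k$, and a sample size $r$.
>
> 1. Set $p_i=\|V_{(i)}\|^2/k$ for $i=1,\dots,d$.
> 2. Draw indices $i_1,\dots,i_r$ independently from the distribution $p$.
>
> **Output:** the $n\times r$ matrix $\tilde A$ whose $s$-th column is $A^{(i_s)}/\sqrt{rp_{i_s}}$.

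Algorithm 1: The feature selection algorithm of [1].

We also consider the variant in which step 1 uses the *mixed probabilities* of [4],
$$p_i=\frac{\|V_{(i)}\|^2}{2k}+\frac{\|E^{(i)}\|^2}{2\|E\|^2}.\tag{1}$$
If $E=0$, step 1 is left unchanged.

**Definition 2** [APPROXIMATION ALGORITHM]
*A $\gamma$-approximation with failure probability $\delta_\gamma$, where $\gamma\ge1$, is an algorithm that on every input returns, with probability at least $1-\delta_\gamma$, a partition of cost at most $\gamma$ times the optimum for that input.*

**Theorem 1** *Let $\epsilon\in(0,1)$, put $t=\epsilon/50$, and let $r\ge1000\,k\ln(k)/t^2$. Run Algorithm 1, and let $\tilde X$ be the output of a $\gamma$-approximation with failure probability $\delta_\gamma$ on $\tilde A$. Consider the bound*
$$\|A-\tilde X\tilde X^TA\|^2\le\bigl(1+(1+\epsilon)\gamma\bigr)F_{opt}.\tag{2}$$

1. *Eqn. (2) holds with probability at least $(1-\delta_\gamma)/20$.*
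2. *If $\tilde X$ has the least cost on $A$ among the outputs of 30 independent runs, eqn. (2) holds with probability at least $0.5-\delta_\gamma$.*
3. *With the probabilities of eqn. (1), a single run satisfies eqn. (2) with probability at least $0.98-\delta_\gamma$.*

The hypothesis on $r$ covers the choice $r=\Theta(k\log(k/\epsilon)/\epsilon^2)$ of [1], with a large enough constant. We have not optimized the constants. The experiments of [1] also keep the best of 30 runs.

In [1], where $r$ is a function of $k$ and $\epsilon$, eqn. (2) is claimed with probability $0.5-\delta_\gamma$ for a single run of the unmodified algorithm. The next theorem refutes this.

**Theorem 2** *Let $k=2$, $r\ge1$, and $1<\alpha<\beta$. There are matrices $A$, with arbitrarily many columns, on which the following holds with probability at least $1-(1+\frac1{\beta r})^{-r}$: every optimal partition of the output $\tilde A$ of Algorithm 1 costs more than $(1+\alpha)F_{opt}$ on $A$.*

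Take $\alpha=1.1$, $\beta=1.2$, and an exact clustering algorithm, so that $\gamma=1$ and $\delta_\gamma=0$. The quantity $(1+\frac1{\beta r})^{-r}$ decreases with $r$. Hence, for every $\epsilon\le0.1$ and every $r\ge2$, there is an input on which eqn. (2) holds with probability at most $144/289<0.5$. No choice of the constant in $r$ repairs the claim.

The proofs of both theorems are self-contained. Replacing one of our lemmas by a recent sharp inequality gives a matching positive result.

**Corollary 1** *In the setting of Theorem 1, let*
$$\eta=k^2e^{-rt^2/(4k)}+\frac{4k}{rt^2}<0.01.\tag{3}$$
*For every $\beta\ge1$, a single run of the unmodified algorithm achieves the factor $1+(1+\epsilon)\beta\gamma$ with probability at least $(e^{-1/\beta}-\eta)(1-\delta_\gamma)$.*

For the sample size of [1], $\eta\to0$ as $\epsilon\to0$. By Theorem 2 and Corollary 1, the worst-case probability of eqn. (2) for $\gamma=1$ and $\delta_\gamma=0$ therefore tends to exactly $1/e$. In the same limit, the threshold factor for success probability $0.5$ is $1+1/\ln2\approx2.44$.

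## 3 Related work

Drineas et al. [5] showed that clustering the rows of $A_k$ loses at most a factor of two. The proof in [1] transfers this to sampled features by reconstructing $A_k$ from $\tilde A$ through a pseudo-inverse, whose norm is controlled by a theorem of Rudelson and Vershynin [12]. Eqn. (19) of [1] treats $(V_k^TSD)^+(V_k^TSD)$ as an identity matrix, whereas it is an $r\times r$ projector of rank $k$.

That the proof is flawed was already known; see the survey [3]. The journal version [2, Theorem 11], which allows approximate singular vectors, proves the weaker factor $1+(2+\epsilon)\gamma$ with probability $0.2-\delta_\gamma$. It again uses a pseudo-inverse and matrix concentration. We know of no earlier counterexample to the statement in [1].

Cohen et al. [4] introduced the probabilities of eqn. (1) and proved the stronger factor $(1+\epsilon)\gamma$ for them. Thus, in part 3 of Theorem 1 only the proof is new. Musco and Musco [10] streamlined that analysis into bounds on a head term, a tail term, and a cross term. Their head term still needs a subspace embedding, and their result does not cover Algorithm 1 itself.

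### 3.1 Connections with earlier techniques

We expand the cost bilinearly as in [4, 10], and our variance computation is the standard one for sampled matrix products [6]. Preserving only the distances between optimal centroids is an idea of [4], where it gives a factor $9+\epsilon$ for random projections. Our new step is to apply it inside $A_k$, where the variance computation also controls the deviations from the centroids. This removes the subspace embedding at no cost in the approximation factor. The step is specific to $k$-means, while [4, 10] treat all rank-$k$ projections.

Lemma 3 is a weak special case of Feige's inequality [7]. We prove it directly by the familiar device of applying the Paley–Zygmund argument to an exponential. The sharp form of Feige's inequality was proved in [8, 11], and [9] gives a self-contained account. We use it only for Corollary 1.

## 4 The proof of Theorem 1

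We first split $A$ into three parts. We then prove three short lemmas and combine them.

### 4.1 Notation

Write $\langle Y,Z\rangle=\operatorname{tr}(YZ^T)$, $Q_*=Q_{X_{opt}}$, and $f=\sqrt{F_{opt}}$. Multiplying by an orthogonal projector, or on the right by $V$, does not increase the Frobenius norm. Decompose
$$A=C+N+E,\qquad C=X_{opt}X_{opt}^TA_k,\qquad N=Q_*A_k.$$
The matrix $C$ has at most $k$ distinct rows, and
$$C=CVV^T,\qquad N=NVV^T,\qquad\|N\|\le f,\qquad\|E\|\le f.\tag{4}$$
The bound on $N$ holds because $N=(Q_*A)VV^T$. The bound on $E$ holds because $A_k$ is a best approximation to $A$ of rank at most $k$, and $X_{opt}X_{opt}^TA$ has rank at most $k$.

We also need the usual expression of the cost through pairwise distances. For any matrix $Y$ with $n$ rows,
$$\|Q_XY\|^2=\sum_{\text{clusters }K\text{ of }X}\ \frac1{2|K|}\sum_{i,j\in K}\|Y_{(i)}-Y_{(j)}\|^2.\tag{5}$$

### 4.2 The sampling matrix

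Let $R$ be the $d\times r$ matrix whose $s$-th column is $e_{i_s}/\sqrt{rp_{i_s}}$, so that $\tilde A=AR$. Put $H=I-RR^T$. The sampling error is measured by the symmetric bilinear form
$$[Y,Z]=\langle Y,Z\rangle-\langle YR,ZR\rangle=\langle YH,Z\rangle.$$
Both of our sampling distributions satisfy $\|V_{(i)}\|^2\le2kp_i$. In particular, $V_{(i)}=0$ whenever $p_i=0$.

### 4.3 Three preliminary lemmas

The first lemma establishes two properties of the sample. Note that $\eta\le k^{-248}+4/(1000\ln2)<0.01$, as claimed in eqn. (3).

**Lemma 1** *With probability at least $1-\eta$, both of the following hold:*

1. *$\|xR\|^2\ge(1-t)\|x\|^2$ whenever $x$ is a difference of two rows of $C$.*
2. *$\|NHV\|\le tf$ and $\|EHV\|\le tf$.*

*Proof:* Fix one of the fewer than $k^2$ nonzero differences $x$, scaled to unit length. Since $x=xVV^T$, Cauchy–Schwarz gives $x_i^2\le\|V_{(i)}\|^2\le2kp_i$. So $\|xR\|^2$ is the average of $r$ independent copies of $\xi=x_{i_1}^2/p_{i_1}\in[0,2k]$, with $\mathbb E\xi=1$ and hence $\mathbb E\xi^2\le2k$. From $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we get $\mathbb Ee^{-\theta\xi}\le e^{-\theta+k\theta^2}$ for $\theta>0$. Markov's inequality with $\theta=t/(2k)$ gives
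$$\Pr\bigl[\|xR\|^2<1-t\bigr]\le e^{r(-\theta t+k\theta^2)}=e^{-rt^2/(4k)}.$$

Next, let $Y\in\{N,E\}$. The matrix $YRR^TV$ is the average of $r$ independent copies of $Y^{(i_1)}V_{(i_1)}/p_{i_1}$, whose mean is $YV$. Bounding the variance by the second moment,
$$\mathbb E\|YHV\|^2\le\frac1r\sum_{i:\,p_i>0}\frac{\|Y^{(i)}\|^2\|V_{(i)}\|^2}{p_i}\le\frac{2k}{r}f^2.$$
So $\|YHV\|>tf$ has probability at most $2k/(rt^2)$. A union bound over all $x$ and $Y$ completes the proof. $\diamond$

The second lemma is deterministic. It limits how much cheaper any partition can look on $\tilde A$ than on $A$.

**Lemma 2** *If both statements of Lemma 1 hold, then every indicator matrix $X$ satisfies*
$$(1-15t)\|Q_XA\|^2\le\|Q_X\tilde A\|^2+F_{opt}.$$

*Proof:* Write $Q=Q_X$ and $g=\|QA\|$. Then $\|QN\|\le f\le g$ and $\|QC\|\le\|QA_k\|+\|QN\|\le2g$. Expanding $[QA,QA]$, we get
$$g^2-\|Q\tilde A\|^2=[QE,QE]+[QC,QC]+2[QN,QC]+2[QE,QC]+[QN,QN]+2[QE,QN].$$
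The first term is at most $\|QE\|^2\le F_{opt}$. The second is at most $t\|QC\|^2\le4tg^2$, by statement 1 of Lemma 1 and eqn. (5) applied to $C$ and $CR$.

Each remaining bracket has the form $[QY,QZ]$ with $Y\in\{N,E\}$ and $Z\in\{C,N\}$. Since $Z=ZVV^T$, statement 2 of Lemma 1 gives
$$[QY,QZ]=\langle QYHV,QZV\rangle\le tf\|QZ\|\le tg\|QZ\|.$$
The last four terms therefore sum to at most $(4+4+1+2)tg^2$. In total, $g^2-\|Q\tilde A\|^2\le F_{opt}+15tg^2$. $\diamond$

It remains to bound the cost of the single partition $X_{opt}$ on $\tilde A$. This cost is an average of nonnegative variables whose variance may be arbitrarily large.

**Lemma 3** *Let $0<t<1$ and $r\ge8/t^2$. Let $\xi_1,\dots,\xi_r$ be independent copies of a nonnegative random variable that takes finitely many values and has mean at most one. Then $\Pr[\sum_s\xi_s<(1+t)r]\ge1/16$.*

*Proof:* Put $\zeta_s=1+t-\xi_s$, so that $\zeta_s\le2$ and $\mathbb E\zeta_s\ge t$. The function $M(\theta)=\mathbb Ee^{\theta\zeta_1}$ is continuous, $M(0)=1$, and $M(\theta)\ge e^{\theta t}$ for $\theta\ge0$ by Jensen's inequality. So we can fix $\theta$ with $0<\theta\le1/(rt)\le t/8$ and $M(\theta)^r=2$.

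The function $h(u)=e^{2u}-4e^u+3+2u$ has $h(0)=0$ and $h'(u)=2(e^u-1)^2\ge0$. On $[0,2\theta]$ we have $0\le e^u-1\le2u\le t/2$, so $h'\le t$ there. Therefore
$$h(\theta\zeta_1)\le h(2\theta)\le2\theta t\le2\theta\,\mathbb E\zeta_1.$$
Taking expectations gives $M(2\theta)\le4M(\theta)-3\le M(\theta)^4$, where the last step is Bernoulli's inequality.

Thus $W=\exp(\theta\sum_s\zeta_s)$ has $\mathbb EW=2$ and $\mathbb EW^2=M(2\theta)^r\le16$. By Cauchy–Schwarz,
$$2=\mathbb EW\le1+\mathbb E\bigl[W\mathbf 1_{W>1}\bigr]\le1+4\sqrt{\Pr[W>1]}.$$
Finally, $W>1$ is exactly the event in the statement. $\diamond$

### 4.4 The proof of eqn. (2) of Theorem 1

Suppose that both statements of Lemma 1 hold, that the clustering algorithm succeeds, and that
$$\|Q_*\tilde A\|^2\le(1+t)F_{opt}.\tag{6}$$
Then $\|Q_{\tilde X}\tilde A\|^2\le\gamma\|Q_*\tilde A\|^2\le(1+t)\gamma F_{opt}$, and Lemma 2 gives
$$(1-15t)\|Q_{\tilde X}A\|^2\le\bigl(1+(1+t)\gamma\bigr)F_{opt}.\tag{7}$$
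Since $1+(1+\epsilon)\gamma\le3\gamma$ and $\epsilon=50t$,
$$(1-15t)\bigl(1+(1+\epsilon)\gamma\bigr)\ge1+(1+\epsilon-45t)\gamma\ge1+(1+t)\gamma.$$
So eqn. (7) implies eqn. (2).

We now bound the probability of eqn. (6). If $F_{opt}=0$, then $Q_*\tilde A=Q_*AR=0$ and eqn. (6) always holds. Otherwise $\|Q_*\tilde A\|^2/F_{opt}$ is the average of the independent, identically distributed variables
$$\xi_s=\frac{\|Q_*A^{(i_s)}\|^2}{p_{i_s}F_{opt}}\ge0,\qquad\mathbb E\xi_s\le1.$$

*Part 1.* By Lemma 3, eqn. (6) holds with probability at least $1/16$. Given $\tilde A$, the clustering algorithm succeeds with probability at least $1-\delta_\gamma$. So eqn. (2) holds with probability at least $(1/16-\eta)(1-\delta_\gamma)\ge(1-\delta_\gamma)/20$.

*Part 2.* We may assume $\delta_\gamma<0.5$. By part 1, all 30 runs fail with probability at most $(39/40)^{30}\le e^{-3/4}<0.5$.

*Part 3.* Eqn. (4) gives $\|N^{(i)}\|^2\le f^2\|V_{(i)}\|^2\le2kp_if^2$, and eqn. (1) gives $\|E^{(i)}\|^2\le2p_if^2$. Since $Q_*A=N+Q_*E$, it follows that $\xi_s\le4k+4\le6k$, so $\xi_s$ has variance at most $6k$. By Chebyshev's inequality, eqn. (6) fails with probability at most $6k/(rt^2)<0.01$. Hence eqn. (2) fails with probability at most $0.02+\delta_\gamma$. $\diamond$

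### 4.5 Trading accuracy for success probability

Multiply the right side of eqn. (6) by $\beta\ge1$. The argument above, with $\beta\gamma$ in place of $\gamma$, then gives the factor $1+(1+\epsilon)\beta\gamma$.

For $\beta=2$, Markov's inequality can replace Lemma 3. After halving $\epsilon$, Lemmas 1 and 2 alone thus give Algorithm 1 the factor $1+(2+\epsilon)\gamma$ of [2], with probability at least $0.49-\delta_\gamma$.

*Proof of Corollary 1:* The sharp form of Feige's inequality ([8]; see also [9, Theorem 2]) states that independent nonnegative variables $\xi_1,\dots,\xi_r$ with means at most one satisfy
$$\Pr\Bigl[\sum_s\xi_s<\lambda\Bigr]\ge(1-1/\lambda)^r\qquad\text{for every }\lambda\ge r+1.$$
Take $\lambda=\beta r+1\le\beta(1+t)r$. The relaxed eqn. (6) then holds with probability at least $(1+\frac1{\beta r})^{-r}\ge e^{-1/\beta}$, and we conclude as in part 1. $\diamond$

## 5 The proof of Theorem 2

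Translating the points changes their leverage scores but not the cost of any partition. We use a translation to give the noise features small sampling probabilities, so that a single draw of one of them outweighs the informative features.

**The matrix.** Choose any integer $m>1/(\beta-\alpha)$ and a number $a_0>0$ with $\alpha m+1<a_0^2<\beta m$. Put $q=1/(1+\beta r)<1/2$ and
$$b_0=\sqrt{2-4q},\qquad a_j=1,\quad b_j=\sqrt{4q/m}\quad(j=1,\dots,m).$$
Let $n=2^{m+1}$, and let $y_0,\dots,y_m\in\{\pm1\}^n$ be the coordinate functions of the cube $\{\pm1\}^{m+1}$. They are orthogonal to each other and to the all-ones vector $\mathbf 1$.

For each $j=0,\dots,m$, the matrix $A$ has the two columns $b_j\mathbf 1\pm a_jy_j$, which we call pair $j$. If $e_j^{\pm}$ are the corresponding standard basis vectors, then
$$A=\mathbf 1b^T+\sum_{j=0}^ma_jy_j(e_j^+-e_j^-)^T,\qquad b=\sum_{j=0}^mb_j(e_j^++e_j^-),\qquad\|b\|=2.$$

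**The leverage scores.** In this sum the left vectors are mutually orthogonal, and so are the right vectors. It is therefore a singular value decomposition up to normalization, with squared singular values $4n$, $2na_0^2$, and $2n$ (repeated $m$ times). The top two right singular vectors are $b/2$ and $(e_0^+-e_0^-)/\sqrt2$. Hence each column of pair $0$ has probability $(1-q)/2$, and every other column has probability $q/(2m)$.

**The costs on $A$.** For a partition into two clusters, $XX^T=\mathbf 1\mathbf 1^T/n+zz^T$ for a unit vector $z\perp\mathbf 1$. Put $u_j=(z^Ty_j)^2/n\ge0$. Bessel's inequality gives $\sum_ju_j\le1$, and splitting the points by the sign of $y_j$ gives $u_j=1$. Each column of pair $j$ contributes $na_j^2(1-u_j)$ to the cost, so
$$\|Q_XA\|^2=2n\sum_{j=0}^ma_j^2(1-u_j).$$
Since $a_0>1$, we get $F_{opt}=2nm$. Any partition with $u_0=0$ costs at least
$$2n(a_0^2+m-1)>(1+\alpha)F_{opt}.\tag{8}$$

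**The costs on $\tilde A$.** If pair $j$ is drawn $r_j$ times, then
$$\|Q_X\tilde A\|^2=2n\sum_{j=0}^mw_j(1-u_j),\qquad w_0=\frac{a_0^2r_0}{r(1-q)},\qquad w_j=\frac{mr_j}{rq}\quad(j\ge1).$$
Suppose that $r_j\ge1$ for some $j\ge1$. Since $r_0\le r$ and $1-q=\beta rq$,
$$w_0\le\frac{a_0^2}{\beta rq}<\frac m{rq}\le w_j.$$
An optimal partition of $\tilde A$ maximizes $\sum_lw_lu_l$. The maximum equals $\max_lw_l$, which exceeds $w_0$, so every maximizer has $u_0=0$ and eqn. (8) applies.

Finally, some pair $j\ge1$ is drawn with probability $1-(1-q)^r=1-(1+\frac1{\beta r})^{-r}$. $\diamond$
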